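\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\LSQ}{\textsc{LSQ-Critical}}

\title{Approximate Computation of Critical Points\\ Is PLS-Complete for Quartic Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of finding an approximate critical point of a nonnegative polynomial. Given quadratic polynomials $r_1,\ldots,r_m$ and $\epsilon>0$, we show that it is PLS-complete to write down a point at which the gradient of $\sum_i r_i^2$ has norm at most $\epsilon$. There are no constraints and no requirement on the objective value, and saddle points and local maxima are accepted. It follows that finding an arbitrary approximate critical point is exactly as hard as finding one that also satisfies the approximate second-order condition for minimality. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, it is strictly harder than finding an approximate KKT point of a quartic over a box. Hardness holds for coercive polynomials and at an accuracy within a factor $n^\eta$ of the trivial one, where $n$ is the number of variables and $\eta>0$ is any constant. Degree four is the lowest possible. Previously, PLS-hardness was known for functions given by programs, and CLS-hardness for explicit quartics. Our reduction works by moving every critical point that carries no information to a doubly exponential distance.
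\end{abstract}

\section{Introduction}

An \emph{$\epsilon$-approximate critical point} of a differentiable function is a point where the gradient has norm at most $\epsilon$. This condition is the usual stopping rule in unconstrained optimization, and it can be met for every $\epsilon>0$ whenever the function is lower bounded \citep{ekeland}. In most applications a lower bound is also known in advance. The basic example is nonlinear least squares, where the objective is $\sum_i r_i^2$. With quadratic residuals $r_i$, this covers phase retrieval, low-rank matrix factorization, and sensor network localization.

Such points are often regarded as the easy part of nonconvex optimization, with the difficulty lying in the avoidance of saddle points and poor local minima. \citet{ah} challenged this view. They proved NP-hardness of coarse approximation for cubic polynomials, and for lower bounded sextic polynomials when the output has to lie in a prescribed ball. They also found a representation obstruction: all approximate critical points of a cubic may need exponentially many bits. In each of these settings, an acceptable output of polynomial size can fail to exist. For lower bounded functions without the ball, they suggested that classes of total search problems are the appropriate framework, but did not pursue the classification.

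We carry out this classification for polynomials with a known lower bound. For these, short solutions always exist. The representation obstruction nevertheless plays a central role, since it lets us hide the solutions that would otherwise be easy to find.

\subsection{Outline, contributions, and related literature}

Section~\ref{sec:prelim} contains definitions. In Section~\ref{sec:upper}, we observe that a nonnegative polynomial of fixed degree has approximate critical points of polynomial size, and that finding one is in the class PLS of local search problems. This remains true if an approximate second-order condition is imposed. Section~\ref{sec:lower} proves our main result, Theorem~\ref{thm:main}: the first-order problem is PLS-hard already for coercive sums of squares of quadratics, and already at coarse accuracy. The first- and second-order problems are therefore equivalent (Corollary~\ref{cor:second}). The only external result that the hardness proof needs is the PLS-completeness of the problem \textsc{Iter}.

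The closest earlier result is that of \citet{hz}. They show that finding an approximate critical point is PLS-complete for bounded smooth functions on $\R^2$ that are given by Turing machines; see \citet{kont} for the second-order version. Their hard functions are periodic. This matters because over a box, approximate Karush--Kuhn--Tucker (KKT) points can also be obtained from Brouwer's theorem, which places the problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \citep{fghs22}. A nonconstant polynomial cannot be periodic in all of its variables, and the gradient of a coercive polynomial has topological degree one on large spheres, provided it does not vanish there. One might thus expect the problem for polynomials to lie in CLS as well.

The completeness results known for explicit polynomials agree with this expectation. Finding a KKT point over a box is CLS-complete in degree five \citep{br} and even in degree two \citep{fghs25}. Recently, \citet[Proposition~3]{kmn} reduced the latter problem to finding an approximate critical point of an unconstrained quartic, which gives CLS-hardness. To our knowledge, no stronger hardness result was known for explicit polynomials in a setting where short approximate critical points are guaranteed to exist. Theorem~\ref{thm:main} shows that the problem is not in CLS unless $\mathrm{CLS}=\mathrm{PLS}$.

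Several of our ingredients have precedents. Lemma~\ref{lem:periodic} is a variant on a cylinder of the periodic construction of \citet{hz}, with a different proof. Repeated squaring is the mechanism behind the representation obstruction in \citep{ah}. Enforcing the gates of a computation by penalties is the approach of \citet{br} and \citet{fghs25}. Lemma~\ref{lem:network} uses standard devices from approximation by neural networks and rational functions \citep{yarotsky,telgarsky}. The new ingredients are a substitute for periodicity that lasts up to a doubly exponential distance (Lemma~\ref{lem:far}) and a system of quadratic residuals that enforces a computation at all scales at once (Lemma~\ref{lem:quartic}).

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the 2-norm and the associated operator norms.

\begin{definition}
Let $p:\R^n\to\R$ be a polynomial and $\epsilon>0$. A point $z$ is an \emph{$\epsilon$-approximate critical point} of $p$ if $\|\nabla p(z)\|\le\epsilon$. It is an \emph{$\epsilon$-approximate second-order point} if, in addition, $\nabla^2p(z)\succeq-\epsilon I$.
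\end{definition}

We work in the Turing model. Rational numbers are written as ratios of binary integers, and the \emph{size} of an object is the number of bits in its encoding.

\begin{definition}[\LSQ]
Given polynomials $r_1,\ldots,r_m\in\mathbb{Q}[z_1,\ldots,z_n]$ of degree at most two and a rational $\epsilon>0$, find a rational $\epsilon$-approximate critical point of $p=\sum_i r_i^2$.
\end{definition}

As for any NP search problem, the size of the output is bounded by a fixed polynomial in the size of the input. Our results hold for every polynomial that is at least as large as the one given by Proposition~\ref{prop:upper}.

A search problem is in PLS \citep{jpy} if it reduces to finding a local minimum of a cost function on a set of polynomially long strings, where membership in the set, an initial member, the cost, and an improving neighbor (if any) are computable in polynomial time. We reduce from the following problem.

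\begin{definition}[\textsc{Iter}]
The input is a Boolean circuit $C:\{1,\ldots,N\}\to\{1,\ldots,N\}$, with $N$ a power of two, such that $C(u)\le u$ for all $u$ and $C(N)<N$. A node $u$ is \emph{active} if $C(u)<u$. A \emph{solution} is an active node $u$ such that $C(u)$ is not active.
\end{definition}

This problem is PLS-complete \citep{morioka}. It is obtained from the usual formulation \citep[Definition~2.2]{hz} by replacing $C(u)$ with $\max\{C(u),u\}$ and then reversing the order of the nodes.

Throughout, $\ell$ is the size of the \textsc{Iter} instance. A quantity that depends on the instance is \emph{moderate} if its absolute value is at most $2^{P(\ell)}$ for a fixed polynomial $P$. A product of polynomially many factors with a common moderate bound is moderate. A function on a box or on $\R^d$ is \emph{tame} if
\begin{enumerate}[(i)]
\item it is continuously differentiable, and its values, its gradient, and the Lipschitz constant of its gradient are moderate;
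\item its value and gradient at a rational point can be computed to within $2^{-b}$ in time polynomial in $\ell$, $b$, and the size of the point.
\end{enumerate}
All parameters that we choose are rationals of size polynomial in $\ell$. Finally, with $z_+=\max\{z,0\}$, we let
\[
\sigma(z)=2z_+^2-4(z-\tfrac12)_+^2+2(z-1)_+^2 .
\]
This function equals $0$ for $z\le0$ and $1$ for $z\ge1$. Its derivative is Lipschitz and lies in $[0,2]$.

\section{Absence of a Representation Obstruction for Nonnegative Polynomials}\label{sec:upper}

The upper bound is a version of the usual descent argument (cf.\ \citealp{hz,kont}). We include it because the derivatives of a polynomial are not globally Lipschitz. By subtracting a constant, it applies to any polynomial that is supplied with a lower bound.

\begin{proposition}\label{prop:upper}
Fix a degree. Every nonnegative rational polynomial $p$ of at most this degree has, for every rational $\epsilon>0$, an $\epsilon$-approximate second-order point of size polynomial in the sizes of $p$ and $\epsilon$. Finding one reduces to a problem in PLS. One can also be found in time polynomial in the input size, in $1/\epsilon$, and in the largest absolute value of a coefficient of $p$.
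\end{proposition}

\begin{proof}
We may assume $\epsilon\le1$. Let $\Delta=p(0)+1$, $\lambda=\epsilon^2/(16\Delta)$, and $\varphi(z)=p(z)+\lambda\|z\|^2$. On the set $\Omega=\{z\mid\varphi(z)\le p(0)\}$ we have $\|z\|\le4\Delta/\epsilon$, and hence
\[
\|\nabla\varphi-\nabla p\|\le\epsilon/2,\qquad \|\nabla^2\varphi-\nabla^2p\|\le\epsilon/8 .
\]
By bounding monomials, compute an integer $L\geq 1$ that bounds the first three derivatives of $\varphi$ on the ball of radius $4\Delta/\epsilon+2$. Let $h=\epsilon/(8L)$.

Suppose $z\in\Omega$ is rational and is not an $\epsilon$-approximate second-order point. In polynomial time, we can find a rational vector $d$ with $\frac12\le\|d\|\le1$ such that
\[
\nabla\varphi(z)^Td\le-\epsilon/4,\qquad\text{or}\qquad \nabla\varphi(z)^Td\le0\ \text{ and }\ d^T\nabla^2\varphi(z)d\le-\epsilon/8 .
\]
If $\|\nabla p(z)\|>\epsilon$, we rescale $-\nabla\varphi(z)$. Otherwise, we apply symmetric Gaussian elimination to $\nabla^2p(z)+\epsilon I$. In both cases, Taylor's theorem gives $\varphi(z+hd)\le\varphi(z)-\epsilon h^2/32$. Rounding $z+hd$ to the grid $\frac{\epsilon h^2}{64Ln}\mathbb{Z}^n$ gives a point $z'\in\Omega$ with $\varphi(z')\le\varphi(z)-\epsilon h^2/64$.

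The grid points of $\Omega$ have polynomial size and include the origin. With cost $\varphi$ and improving move $z\mapsto z'$, they form a local search problem whose local minima are $\epsilon$-approximate second-order points of $p$. Starting from the origin, at most $64\Delta/(\epsilon h^2)$ moves are possible, which proves the last statement.
\end{proof}

\section{Computational Complexity of Approximate Critical Points of Sums of Squares}\label{sec:lower}

\begin{theorem}\label{thm:main}
\LSQ{} is PLS-complete. It remains PLS-hard when restricted to coercive $n$-variate polynomials $p=\sum_\alpha c_\alpha z^\alpha$ and to either one of the following cases:
\begin{enumerate}[(i)]
\item the residuals have integer coefficients and $\epsilon\ge2^n$;
\item $\epsilon\ge\big(\max_{\alpha\ne0}|c_\alpha|\big)\,n^{1/2-\eta}$, where $\eta>0$ is any fixed scalar.
\end{enumerate}
\end{theorem}

\begin{remark}
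The degree cannot be lowered. A lower bounded polynomial of degree less than four has degree at most two, so its critical points solve a linear system. Nor can PLS-hardness be replaced by NP-hardness, unless $\mathrm{NP}=\mathrm{coNP}$ \citep{jpy}.
\end{remark}

\begin{remark}
Case (ii) follows the normalization of \citet{ah}. Its exponent is optimal, since $\|\nabla p(0)\|\le\max_{\alpha\ne0}|c_\alpha|\sqrt n$. The constant term, which does not affect the gradient, has to be left out of the maximum. If it were included, Proposition~\ref{prop:upper} applied to $p/\max_\alpha|c_\alpha|$ would give a polynomial-time algorithm.
\end{remark}

We fix an instance of \textsc{Iter} and prove four lemmas. The first encodes the instance in a function that is periodic in one variable. The second removes the periodicity. The third replaces the resulting function by a rational one, and the fourth turns the rational function into a quartic.

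\subsection{A periodic function whose critical points are solutions}

Think of $\theta$ as time and of $F(\theta,\cdot)$ as a landscape on the line. We construct a landscape that changes periodically, although all of its critical values decrease at all times that do not encode a solution.

\begin{lemma}\label{lem:periodic}
There are a rational $\delta\in(0,1)$, with $1/\delta$ moderate, and a tame function $G:\R^2\to\R$ such that $F(\theta,x)=x^2+G(\theta,x)$ has the following properties:
\begin{enumerate}[(i)]
\item $|G|\le\frac1{10}$ everywhere, and $G(\theta,x)=0$ for $|x|\ge1$;
\item a solution of the \textsc{Iter} instance can be computed in polynomial time from $\lfloor\theta\rfloor$ whenever
\begin{equation}\label{eq:decode}
|F_x(\theta,x)|\le\delta\qquad\text{and}\qquad F_\theta(\theta,x)>-\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first work on $I=[-N-2,N+2]$. Let $c=(2N+2)^{-2}$, $\beta(z)=(1-4z^2)_+^2$, and $d_a=a-N-2$. For $u=0,\ldots,N$, define
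\[
f_u(x)=x^2-\sum_{a\le u,\ a\text{ active}}\beta(x-a)\,(x^2-d_a).
\]
Thus $f_u$ is a parabola with a well at each active node $a\le u$. This well is supported in $[a-\frac12,a+\frac12]$, and $f_u(a)=d_a$, $f_u'(a)=0$. We have $f_0\ge f_1\ge\cdots\ge f_N$. For an active node $a$, let
\[
g_a(x)=f_a(x)\ \text{ for }x\le a,\qquad g_a(x)=d_a+c(x-a)^2\ \text{ for }x\ge a .
\]
We claim that
\begin{equation}\label{eq:below}
g_a\le f_u\ \text{ on }I\qquad\text{for all }u\ge a .
\end{equation}
The two functions agree for $x\le a$. For $z=x-a\in[0,\frac12]$, we have $1-\beta(z)\ge4z^2$, so $f_u(x)-d_a=(1-\beta(z))(x^2-d_a)\ge cz^2$. For larger $x\in I$, we have $f_u(x)\ge d_a+1\ge g_a(x)$.

Let $B_1\ge1$ be a moderate Lipschitz constant of $f_N'$ on $I$, and let $T=3N+3$. We define functions $e_0,\ldots,e_T$ on $I$, starting with
\[
e_0=f_0,\qquad e_1=-1+c(x-N)^2,\qquad e_2=-1+B_1(x-N)^2,\qquad e_3=f_N+1 .
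\]
Then, for $u=N,N-1,\ldots,1$ in turn, we append the three functions
\[
\begin{cases}
g_a+1,\quad f_a+1,\quad f_{u-1}+1&\text{if $u$ and $a=C(u)$ are both active,}\\
f_u+1,\quad f_u+1,\quad f_{u-1}+1&\text{otherwise.}
\end{cases}
\]
The function preceding this triple is $f_u+1$, and $e_T=e_0+1$. Each step $e_j\to e_{j+1}$ is of one of three kinds.

\emph{Exceptional steps} are the last steps of the triples for which $u$ is a solution.

\emph{Raising steps} are $e_1\to e_2$, for which we set $a=N$, and the steps $g_a+1\to f_a+1$. In these steps $e_j(a)=e_{j+1}(a)$. Wherever the two functions differ, both derivatives have the sign of $x-a$ and absolute value at least $c\min\{|x-a|,1\}^2$. For $f_a$, this holds because $f_a'(x)\ge2x(1-\beta(x-a))$ for $x\ge a$. For the parabolas it is immediate.

All other steps are \emph{lowering steps}, meaning that $e_{j+1}\le e_j$ on $I$. Indeed, $e_1\le0\le e_0$, and $e_3\le e_2$ because $e_3(N)=-1$ and $e_3'(N)=0$. The remaining cases follow from \eqref{eq:below}, from $f_{u-1}\le f_a$ for $a\le u-1$, and from $f_{u-1}=f_u$ for inactive $u$.

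For $\theta\in[j,j+1]$, $0\le j<T$, and $x\in I$, let
\[
F_1(\theta,x)=\big(1-\sigma(\theta-j)\big)e_j(x)+\sigma(\theta-j)\,e_{j+1}(x)-\theta/T .
\]
Since $e_T=e_0+1$, this extends to a continuously differentiable function that is $T$-periodic in $\theta$. Let $B_2\ge1$ be a moderate bound on all $|e_j|$ and $|e_j'|$, and let $\delta_0=c/(8B_2T)^2$. We claim that, outside of the exceptional steps,
\begin{equation}\label{eq:F1}
|\partial_xF_1|\le\delta_0\quad\Longrightarrow\quad \partial_\theta F_1=\sigma'(\theta-j)(e_{j+1}-e_j)-\frac1T\le-\frac1{2T}\le-\delta_0 .
\end{equation}
This is clear where $e_{j+1}\le e_j$. Elsewhere we are in a raising step. There the hypothesis gives $|x-a|\le1/(8B_2T)$, so $e_{j+1}-e_j\le2B_2|x-a|\le1/(4T)$, and the claim follows.

To extend the function to all $x$, let $\gamma(x)=\sigma(|x|-N-1)$ and $F_2=(1-\gamma)F_1+\gamma B_2x^2$. For $N+1\le|x|\le N+2$, we have $\operatorname{sgn}(x)e_j'(x)\ge c$ for all $j$, and $B_2x^2\ge F_1$. Hence $|\partial_xF_2|\ge c>\delta_0$ whenever $|x|\ge N+1$, and \eqref{eq:F1} also holds for $F_2$.

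Finally, let $D=10(N+2)$, $F(\theta,x)=F_2(\theta,Dx)/(B_2D^2)$, and $\delta=\delta_0/(B_2D^2)$. Then $F=x^2$ for $|x|\ge\frac1{10}$ and $|F|\le\frac1{50}$ otherwise, which gives (i). If \eqref{eq:decode} holds, then step $\lfloor\theta\rfloor\bmod T$ is exceptional, and its index determines a solution. This gives (ii). The function $G=F-x^2$ is tame, since it is piecewise polynomial with moderate second derivatives and the piece containing a given point is determined by a constant number of evaluations of $C$.
\end{proof}

\subsection{Moving the unwanted critical points far away}

We can imitate $F$ only for a bounded range of $\theta$, and the descent stops at the end of this range, at a critical point that carries no information. We therefore tie $\theta$ to a scale variable $v$, so that the end of the range is reached only when $v$ is doubly exponential.

Define $y_0(s)=1/(1+s^2)$, $y_{i+1}=2y_i^2/(1+y_i^2)$, $y=y_\ell$, and $\rho=-y'/y$. We have $0<y\le1$, $y(0)=1$, and
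\begin{equation}\label{eq:y}
0\le s\rho(s)\le2^{\ell+1},\qquad|\rho(s)|\le2^\ell,\qquad y(s)\le2^{-2^\ell}\ \text{ if }|s|\ge2 .
\end{equation}
The bounds on $\rho$ hold because $-y_0'/y_0=2s/(1+s^2)$ and each iteration multiplies the logarithmic derivative by $2/(1+y_i^2)\in[1,2]$. The last bound follows from $2y_{i+1}\le(2y_i)^2$. Let
\[
H=10^4,\qquad K=2H,\qquad \Lambda=2^{\ell+2}K/\delta,\qquad \tau=\min\{\delta,2^{-\ell-4}\},
\]
and let $\psi(t)=(1+t^2)^{-2}$, $\xi(s)=1-\sigma(|s|-2)$, and $\chi(t)=\sigma(t-2)-\sigma(t/K-1)$. The cutoff $\chi$ equals $1$ on $[3,K]$, vanishes outside $(2,2K)$, and satisfies $|t\chi'(t)|\le6$. Define
\begin{equation}\label{eq:W}
g(s,t,x)=\sqrt{1+\xi(s)\chi(t)G(\Lambda s,x)},\qquad W(s,t,x)=s^2+x^2+H\psi(t)+g(s,t,x)^2 .
\end{equation}

\begin{lemma}\label{lem:far}
Let $\widehat W:\R^3\to\R$ be continuously differentiable, and suppose that $\Gamma=\widehat W-W$ satisfies
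\begin{equation}\label{eq:close}
|\Gamma|,\ |\Gamma_s|,\ |\Gamma_x|,\ |t\Gamma_t|\ \le\ 2^{-\ell-3}\tau\qquad\text{on }\R^3 .
\end{equation}
For $v\ne0$, write $s=S/v$, $x=X/v$, $t=v\,y(s)$, and define
\begin{equation}\label{eq:f}
f(v,S,X)=(v-K)^2+v^2\,\widehat W(s,t,x).
\end{equation}
If $0<|v|<2^{2^\ell}$ and $\|\nabla f(v,S,X)\|\le\tau|v|/2$, then $(\theta,x)=(\Lambda s,x)$ satisfies \eqref{eq:decode}.
\end{lemma}

\begin{proof}
Let
\[
E_1=W_x,\qquad E_2=W_s-\rho\,tW_t,\qquad E_3=2-2K/v+2W+tW_t .
\]
By the chain rule, the same expressions with $\widehat W$ in place of $W$ equal $f_X/v$, $f_S/v$, and $(f_v+sf_S+xf_X)/v$. The hypotheses and \eqref{eq:y} therefore give
\[
|E_1|\le\tau,\qquad|E_2|\le\tau,\qquad|E_3|\le\tau(1+|s|+|x|).
\]
We will use the identity $2\psi+t\psi'=2(1-t^2)/(1+t^2)^3$.

We first show that $t\in(2,2K)$. Otherwise $\chi(t)=\chi'(t)=0$, so $E_1=2x$ and $E_2=2s-\rho Ht\psi'$. Since $t\psi'\le0$ and $s\rho\ge0$, we get $|s|,|x|\le\tau/2$. In particular, $y(s)\ge\exp(-2^\ell|s|)\ge\frac12$. Now
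\[
vE_3=4v-2K+2v(s^2+x^2)+Hv(2\psi+t\psi'),
\]
and $|v|\le2|t|$ gives $|v(2\psi+t\psi')|\le4|t|/(1+t^2)^2\le2$. Thus
\[
|4v-2K|\le(2\tau+\tau^2)|v|+2H\le|v|+K .
\]
This forces $K/5\le v\le K$. Then $t\in[K/10,K]$, a contradiction.

So $v\ge t>2$. Since $v=t/y(s)<2^{2^\ell}$, \eqref{eq:y} gives $|s|<2$, and $\xi=1$ near $s$. Also $|x|\le1$, as otherwise $E_1=2x$. Hence $|E_3|\le4\tau<1$. On the other hand,
\[
E_3=2-\frac{2K}v+2(1+s^2+x^2)+(2\chi+t\chi')G+H(2\psi+t\psi'),
\]
where $|(2\chi+t\chi')G|\le0.8$. If $t\le3$, then $2\psi+t\psi'\le-6/1000$, and $E_3\le2+12+0.8-60<-1$. If $t\ge K$, then $v\ge K$, and $E_3\ge2-0.8-2H/K^4>1$. Both are impossible, so $3<t<K$ and $\chi=1$ near $t$.

It follows that $E_1=F_x(\Lambda s,x)$, which gives the first inequality of \eqref{eq:decode}. Moreover,
\[
E_2+\rho E_3=2s+\Lambda F_\theta(\Lambda s,x)+\rho\,(2-2K/v+2W).
\]
Here $|2-2K/v|\le K$ and $0<2W\le2(6.1+H/100)\le K$. Therefore
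\[
\Lambda F_\theta\ge-\tau-2^{\ell+2}\tau-4-2^{\ell+1}K>-2^{\ell+2}K=-\Lambda\delta ,
\]
which is the second inequality.
\end{proof}

\subsection{Approximation by rational networks}

Define
\[
\pi(z)=(\pi_1(z),\pi_2(z))=\Big(\frac1{1+z^2},\frac z{1+z^2}\Big).
\]
A \emph{network} is a sequence of gates. Each gate applies $\pi$ to an affine function, with rational coefficients, of the inputs and the outputs of earlier gates. The value of the network is a rational multiple of one output of its last gate.

\begin{lemma}\label{lem:network}
Fix $d$. Let $h$ be tame on $[-2,2]^d$, and let $\tau_1>0$ with $1/\tau_1$ moderate. One can construct in polynomial time a network $\hat h$ such that $|\hat h-h|+\|\nabla\hat h-\nabla h\|\le\tau_1$ on $[-1,1]^d$.
\end{lemma}

\begin{proof}
We first approximate $h$ by a straight-line program whose operations are affine maps, products, and $z\mapsto z|z|$. Since $2z_+^2=z^2+z|z|$, such a program can compute $\sigma$. It can thus compute $\kappa(z)=\sigma(8z-1)+\sigma(-8z-1)$, which is $0$ for $|z|\le\frac18$ and $1$ for $|z|\ge\frac14$.

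Let $J=2^b\ge16$. For $\zeta\in[1,J-2]$, perform a smoothed binary search: set $m_0=0$ and, for $i=1,\ldots,b$,
\[
t_i=m_{i-1}+2^{b-i},\qquad \beta_i=\sigma\big(4(\zeta-t_i)+\tfrac12\big),\qquad m_i=m_{i-1}+2^{b-i}\beta_i .
\]
Exact binary search compares $\zeta$ with distinct integers, which include $\lfloor\zeta\rfloor$ and $\lfloor\zeta\rfloor+1$. The smoothed search agrees with it until it meets a threshold $t_i$ at distance less than $\frac18$ from $\zeta$. Consequently, the $\beta_i$ are the binary digits of $\lfloor\zeta\rfloor$ if $\operatorname{dist}(\zeta,\mathbb{Z})\ge\frac18$, and in all cases
\[
\omega_0(\zeta):=\prod_{i=1}^b\kappa(\zeta-t_i)=\kappa\big(\operatorname{dist}(\zeta,\mathbb{Z})\big).
\]
Let $\omega_1=1-\omega_0$. For $a\in\{0,1\}$, the search applied to $\zeta+a/2$ returns the exact digits of $\lfloor\zeta+a/2\rfloor$ wherever $\omega_a(\zeta)\ne0$.

For $\nu\in\{0,\ldots,J-1\}^d$, let $T_\nu$ be the first-order Taylor polynomial of $h$ at the point with coordinates $4\nu_i/J-2$, with coefficients computed to within $J^{-2}$. A Boolean circuit of size polynomial in $\ell$ and $b$ computes these coefficients from the digits of $\nu$. We write this circuit with NAND gates and evaluate each of them by $(z,z')\mapsto1-zz'$, which keeps all values in $[0,1]$ even on non-Boolean inputs. With $\zeta_i=J(z_i+2)/4$, we obtain a program that computes exactly
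\[
h_1(z)=\sum_{a\in\{0,1\}^d}\Big(\prod_{i=1}^d\omega_{a_i}(\zeta_i)\Big)\,T_{\lfloor\zeta+a/2\rfloor}(z),\qquad z\in[-1,1]^d .
\]
The weights sum to one, their gradients are bounded by a constant times $J$, and each weight vanishes near the points where its index $\lfloor\zeta+a/2\rfloor$ jumps. There is a moderate $B$, independent of $J$, such that each Taylor polynomial in the sum differs from $h$ at $z$ by at most $B/J^2$ in value and $B/J$ in gradient. So $h_1-h$ and its gradient are bounded by a constant times $B/J$. We choose a moderate $J$ for which their sum is at most $\tau_1/2$.

The program has polynomial length, and its intermediate values lie in $[-R+1,R-1]$ for a moderate $R$. On arguments in $[-R,R]$, each operation has a moderate gradient with a moderate Lipschitz constant. Suppose that we replace each operation by one whose value and gradient differ by at most $\tau_2$ on such arguments. By the chain rule, the error in the value and gradient of each intermediate result is at most a moderate factor times the sum of $\tau_2$ and the largest earlier error, as long as the errors stay below one. The final error is thus a moderate multiple of $\tau_2$. We use this observation twice.

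First we remove $z|z|$. By scaling and symmetry, it suffices to treat $z\in(0,1)$. Let $s_0(z)=z$ and $s_{i+1}=(3s_i-s_i^3)/2$. The $s_i$ are odd polynomials that map $[0,1]$ to itself and are increasing and concave there. Each iteration multiplies $s_i/(1-s_i)$ by $(3-s_i^2)/(2-s_i-s_i^2)\ge\frac32$. Hence $z(1-s_i(z))\le(2/3)^i$, and by concavity
\[
0\le z^2s_i'(z)\le2z\big(1-s_i(z/2)\big)\le4(2/3)^i .
\]
So $z^2s_i(z)$ approximates $z|z|$ to within $6(2/3)^i$ in value and derivative, and polynomially many iterations suffice.

The new program uses only affine maps and products, and its values are again moderate. We write each product as a difference of squares. We then replace each square $z^2$ by $\lambda^{-2}(1-\pi_1(\lambda z))$, and the final result $z$ by $\lambda^{-1}\pi_2(\lambda z)$. On a moderate range, the errors in value and derivative are moderate multiples of $\lambda^2$. A sufficiently large moderate $1/\lambda$ gives the required network.
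\end{proof}

We apply this to the function $g$ in \eqref{eq:W}. Since $g=1$ outside $[-2K,2K]^3$, and $\pi_1\ge1/(5K^2)$ on $[-2K,2K]$, we have $g(s,t,x)=h(\pi(s),\pi(t),\pi(x))$ for the tame function
\[
h(a_1,b_1,a_2,b_2,a_3,b_3)=1+\Big(g\Big(\frac{b_1}{a_1},\frac{b_2}{a_2},\frac{b_3}{a_3}\Big)-1\Big)\prod_{i=1}^3\sigma(10K^2a_i-1)
\]
on $[-2,2]^6$, where $h=1$ wherever the product vanishes. Let $\hat h$ be the network of Lemma~\ref{lem:network}, and set
\begin{equation}\label{eq:What}
\hat g(s,t,x)=\hat h(\pi(s),\pi(t),\pi(x)),\qquad \widehat W=s^2+x^2+H\pi_1(t)^2+\hat g^2 .
\end{equation}
We have $\pi_1^2=\psi$ and $\|\pi'(z)\|=1/(1+z^2)$. Hence \eqref{eq:close} holds on all of $\R^3$ for a sufficiently large moderate $1/\tau_1$. From now on, $f$ denotes the function \eqref{eq:f} for this choice of $\widehat W$.

\subsection{The quartic polynomial}

The variables of the quartic are $u=(v,S,X)$ and one quaternion $Z_j\in\R^4$ for each of a sequence of gates $j=1,\ldots,m$. The quaternion norm $|\cdot|$ is the 2-norm and is multiplicative. The input $A_j$ of gate $j$ is a real linear form in $u$ and the coordinates of $Z_1,\ldots,Z_{j-1}$. One gate, with index $j^*$, is \emph{special}, and the others are \emph{ordinary}. For a parameter $\mu\in(0,1)$, let
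\[
(q_j,b_j)=\begin{cases}(\mu+v\ii+A_j\jj,\ v^2)&\text{if }j\ne j^*,\\ (1+A_j\ii,\ v)&\text{if }j=j^*.\end{cases}
\]
Gate $j$ stands for the equation $q_jZ_j=b_j$, which amounts to four real equations of degree at most two. We use quaternions because $q_j$ never vanishes and multiplication by $q_j$ stretches all directions equally.

For $v\ne0$, let the \emph{ideal values} $Z_j^0(u)$ and $A_j^0(u)$ be obtained by solving these equations in order with $\mu=0$. Then
\[
Z_j^0=-v\,\pi_1(A_j^0/v)\,\ii-v\,\pi_2(A_j^0/v)\,\jj\quad(j\ne j^*),\qquad Z_{j^*}^0=v\,\pi_1(A_{j^*}^0)-v\,\pi_2(A_{j^*}^0)\,\ii .
\]
An ordinary gate thus simulates a network gate with all values multiplied by $v$; affine functions become linear forms under this multiplication. The special gate does the same for an input that has not been multiplied by $v$. We use the following gates, in this order.
\begin{enumerate}[(a)]
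\item Starting from $S=vs$, ordinary gates compute $v\pi(s)$ and $vy_0,\ldots,vy_\ell$. This is possible because $y_0=\pi_1(s)$ and $y_{i+1}=2-2\pi_1(y_i)$.
\item The special gate receives $vy_\ell=t$ and computes $v\pi(t)$. Let $U$ be $100$ times the real coordinate of $Z_{j^*}$.
\item Ordinary gates compute $v\pi(x)$ from $X$ and then simulate $\hat h$. Let $Y$ be the multiple of a coordinate of the last of these gates whose ideal value is $v\hat g(s,t,x)$.
\item The last gate is ordinary, with $A_m=0$. Let $V$ be the negative of the $\ii$-coordinate of $Z_m$. Its ideal value is $v$.
\end{enumerate}
For a perfect square $M$, define
\begin{equation}\label{eq:p}
p=Q+M\sum_{j=1}^m|q_jZ_j-b_j|^2,\qquad Q=(V+\mu v-K)^2+S^2+X^2+U^2+Y^2 .
\end{equation}
This is a sum of squares of rational polynomials of degree at most two. With $\mu=0$ and the ideal values substituted, $Q$ equals $f(u)$.

\begin{lemma}\label{lem:quartic}
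One can choose $\mu$ and $M$, with $1/\mu$ and $M$ moderate, so that every $\mu$-approximate critical point of $p$ satisfies $v\ne0$ and $\|\nabla f(u)\|\le\tau|v|/2$.
\end{lemma}

\begin{proof}
Fix a real point with $\|\nabla p\|\le\mu$, and let $w=1+|v|$. In this proof, $O(\cdot)$ hides moderate factors that do not depend on $\mu$, on $M$, or on the point. The notation $O_\mu(\cdot)$ may also hide polynomially many factors $1/\mu$. We will choose $\mu$ in terms of the first kind of factor, and then $M$ in terms of the second.

\emph{Step 1: the gate equations nearly hold.} Let $e_j=Z_j-q_j^{-1}b_j$ and $N_j=M|q_j|^2|e_j|$. We have $|Z_j|\le|v|+|e_j|$ for all $j$. Also, $|q_j|\ge\mu w/2$ for $j\ne j^*$, and $|q_{j^*}|\ge1$.

The gradient of $M|q_jZ_j-b_j|^2$ with respect to $Z_j$ is $2M|q_j|^2e_j$. Its derivative with respect to $A_j$ is at most $2N_j|Z_j|/|q_j|$ in absolute value. Each of $U,V,Y$ involves a single coordinate, so $\|\nabla_{Z_j}Q\|=O(w+|e_j|)$. The inequality $\|\nabla_{Z_j}p\|\le1$ therefore gives
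\begin{equation}\label{eq:back}
N_j=O\Big(w+|e_j|+\sum_{l>j}N_l\frac{|Z_l|}{|q_l|}\Big).
\end{equation}
Since $|e_j|\le N_j/(M\mu^2)$, the term $|e_j|$ can be absorbed in the left-hand side when $M$ is large. We claim that, for $M$ above a threshold of order $O_\mu(1)$,
\[
N_j=O_\mu(w)\quad(j\ge j^*),\qquad N_j=O_\mu(w^2)\quad(j<j^*).
\]
We argue by downward induction on $j$. Once the bound is known for gate $l$, a large $M$ gives $|e_l|=N_l/(M|q_l|^2)\le w$, and so $|Z_l|\le2w$. The ratio $|Z_l|/|q_l|$ is then at most $4/\mu$ for an ordinary gate and at most $2w$ for the special gate. Inserting this in \eqref{eq:back} proves the claim. By the claim and the lower bounds on $|q_j|$, a sufficiently large $M=O_\mu(1)$ ensures that
\begin{equation}\label{eq:errors}
\begin{aligned}
|e_j|&\le\mu^2, & M|q_j||e_j|^2&\le\mu^2w &&(j\ne j^*),\\
|e_{j^*}|&\le\mu^2w,\qquad & M|q_{j^*}|^2|e_{j^*}|^2&\le\mu^2w^2 .
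\end{aligned}
\end{equation}

\emph{Step 2: eliminating the gate variables.} Freeze the $e_j$ at their present values, and regard $Z_j=q_j^{-1}b_j+e_j$ recursively as a function of $u$. This defines a smooth map $z(u)=(u,Z_1(u),\ldots,Z_m(u))$ through our point. Let $D$ denote the partial derivative along this map with respect to any one of $v,S,X$. We have $p(z(u))=Q(z(u))+M\sum_j|q_j|^2|e_j|^2$. In each of the two cases below we will check that
\begin{equation}\label{eq:Dq}
|Dq_j|=O(1)\quad(j\ne j^*),\qquad|Dq_{j^*}|=O(|q_{j^*}|/w).
\end{equation}
Given this, \eqref{eq:errors} and $\|\nabla p\|\le\mu$ imply
\begin{equation}\label{eq:DQ}
|DQ|\le\mu\|Dz\|+O(\mu^2w).
\end{equation}

\emph{Step 3: $|v|$ is not small.} Suppose $|v|\le1$, and take $D=\partial/\partial v$. Let $\kappa=|v|/\sqrt{\mu^2+v^2}$, so that $|v|\le2\kappa$ and $|v|/|q_j|\le\kappa$ for ordinary gates. Differentiating $q_j^{-1}b_j$ gives
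\[
|DZ_j|\le\kappa\,(3+|DA_j|)\quad(j\ne j^*),\qquad|DZ_{j^*}|\le1+2\kappa|DA_{j^*}| .
\]
By induction, all $DA_j$ and $DZ_j$ are $O(1)$, and \eqref{eq:Dq} holds. Hence there is a moderate $L\ge1$, independent of $\mu$ and $M$, such that
\[
\|Dz\|\le2+L\kappa,\qquad|D(U^2+Y^2)|\le L(|v|+\mu^2),
\]
and the last term of \eqref{eq:DQ} is at most $L\mu^2$. Up to an additive constant of absolute value at most $\mu^2$, we have $V=v^3/(\mu^2+v^2)$. So $DV\ge\kappa^2$ and $V+\mu v-K\le-K/2$. The derivative of the first term of $Q$ is thus at most $-K(\mu+\kappa^2)$, and \eqref{eq:DQ} yields
\begin{equation}\label{eq:small}
K(\mu+\kappa^2)\le2\mu+L\mu\kappa+L|v|+2L\mu^2 .
\end{equation}
We require $\mu\le L^{-2}$. Then $L\mu^2\le\mu$ and $L\mu\kappa\le\sqrt\mu\,\kappa\le\mu+\kappa^2$. Suppose now that $|v|\le1/L$. If $|v|\ge\mu$, then $L|v|\le1\le2\kappa^2$. If $|v|<\mu$, then $L|v|\le2L\mu\kappa$. In both cases the right-hand side of \eqref{eq:small} is at most $7(\mu+\kappa^2)$, a contradiction. We conclude that $|v|>1/L$. In particular, $1\le w=O(|v|)$.

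\emph{Step 4: comparison with the ideal values.} Now let $D$ be any of the three partial derivatives. For $v\neq0$, the map $(\mu,v,A)\mapsto v^2(\mu+v\ii+A\jj)^{-1}$ has first partial derivatives bounded by $3$ and second partial derivatives bounded by $8/|v|$, for all real $\mu$ and $A$. By the mean value theorem and \eqref{eq:errors}, an ordinary gate with $DA_j^0=O(1)$ satisfies $|DZ_j^0|=O(1)$ and
\begin{equation}\label{eq:forward}
\begin{aligned}
|Z_j-Z_j^0|&=O\big(\mu+|A_j-A_j^0|\big),\\
|DZ_j-DZ_j^0|&=O\Big(|DA_j-DA_j^0|+\frac{\mu+|A_j-A_j^0|}{|v|}\Big).
\end{aligned}
\end{equation}
Induction over $j<j^*$ shows that the input $A=A_{j^*}$ of the special gate satisfies
\[
|A-t|=O(\mu),\qquad|DA-Dt|=O(\mu/|v|).
\]
The gradient of $t=v\,y(S/v)$ is $y(s)\,(1+s\rho,-\rho,0)$, so \eqref{eq:y} gives $|Dt|=O(|t|/|v|)$. We take $\mu$ small enough that $|A-t|\le\frac12$. Then $|1+a\ii|\ge\frac12|1+t\ii|$ for all $a$ between $t$ and $A$. In particular, the second bound of \eqref{eq:Dq} holds. We have
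\[
DZ_{j^*}=(1+A\ii)^{-1}Dv-v\,\ii\,(1+A\ii)^{-2}DA,
\]
and the same formula with $t$ in place of $A$ gives $DZ_{j^*}^0$. Therefore $|DZ_{j^*}^0|=O(1)$, and
\[
|DZ_{j^*}-DZ_{j^*}^0|=O\Big(|A-t|+|v||DA-Dt|+\frac{|A-t|\,|v||Dt|}{|1+t\ii|^3}\Big)=O(\mu).
\]
Also, $|Z_{j^*}-Z_{j^*}^0|\le|v||A-t|+|e_{j^*}|=O(\mu|v|)$. Continuing the induction with \eqref{eq:forward}, we obtain for all $j$
\[
|Z_j-Z_j^0|=O(\mu|v|),\qquad|DZ_j-DZ_j^0|=O(\mu),\qquad|DZ_j^0|=O(1).
\]
This gives the first bound of \eqref{eq:Dq}, as well as $\|Dz\|=O(1)$. By \eqref{eq:DQ}, $|DQ|=O(\mu|v|)$.

The terms $S^2+X^2$ are the same in $Q$ and in $f$. Each of the other three residuals of $Q$ is $O(|v|)$ and has derivative $O(1)$. It differs from its ideal counterpart by $O(\mu|v|)$ in value and by $O(\mu)$ in derivative. So $|DQ-Df|=O(\mu|v|)$, and hence $\|\nabla f(u)\|=O(\mu|v|)$. A sufficiently large moderate $1/\mu$ makes this at most $\tau|v|/2$. We then fix $M$ as in Step~1.
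\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
Membership in PLS follows from Proposition~\ref{prop:upper}. For hardness, take an instance of \textsc{Iter} of size $\ell$, and let $p$ be the polynomial \eqref{eq:p} with the parameters of Lemma~\ref{lem:quartic}. It has polynomially many variables and coefficients of polynomial size, and it is constructed in polynomial time. We prove three claims: $(i')$ a solution of the instance can be computed in polynomial time from any rational $\mu$-approximate critical point of $p$ of norm less than $2^{2^\ell}$; $(ii')$ $p$ is coercive; and $(iii')$ we can compute a rational point $z^\circ$ with $\|\nabla p(z^\circ)\|\le2K\mu$.

For $(i')$, Lemmas~\ref{lem:quartic} and~\ref{lem:far} show that $(\Lambda S/v,X/v)$ satisfies \eqref{eq:decode}. By Lemma~\ref{lem:periodic}, the integer $\lfloor\Lambda S/v\rfloor$ determines a solution.

For $(ii')$, consider a sublevel set of $p$. On it, $S$, $X$, $V+\mu v$, and all $|q_jZ_j-b_j|$ are bounded. Since $|q_j|\ge\mu$, all $e_j=Z_j-q_j^{-1}b_j$ are bounded. Then $v^3/(\mu^2+v^2)+\mu v$ is bounded, hence so is $v$, and finally so is each $|Z_j|\le|v|+|e_j|$.

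For $(iii')$, let all coordinates of $z^\circ$ be zero except for $V=K/(1+M\mu^2)$. The only nonzero residuals at $z^\circ$ are $V-K$ and $q_mZ_m-b_m=-\mu V\ii$. The derivative of the latter with respect to $v$ is $\ii Z_m=V$, which is orthogonal to $\ii$. Hence $\partial p/\partial v=2\mu(V-K)$ and $\partial p/\partial V=2(V-K)+2M\mu^2V=0$. All other partial derivatives vanish.

A rational point of norm at least $2^{2^\ell}$ has size exponential in $\ell$. Whatever polynomial bound is placed on the output size, such points are excluded for all but finitely many $\ell$, and the remaining instances can be solved by exhaustive search. Claims $(i')$ and $(ii')$ therefore prove PLS-hardness for coercive polynomials, with $\epsilon=\mu$.

To obtain case (i), multiply all residuals by an integer $a$ that clears their denominators and satisfies $a^2\mu\ge2^n$, and take $\epsilon=a^2\mu$.

To obtain case (ii), let $n_0$ be the number of variables of $p$. For a perfect square $\lambda$, let $p_1(z)=\lambda\,p(z^\circ+z/\lambda)$, so that $\nabla p_1(z)=\nabla p(z^\circ+z/\lambda)$. By $(iii')$, the linear coefficients of $p_1$ are at most $2K\mu$ in absolute value. Its coefficients of degree $d\ge2$ are proportional to $\lambda^{1-d}$, so they obey the same bound for a moderate $\lambda$. Let $J$ be the least perfect square with $J^\eta\ge2K\sqrt{n_0}$, where we may assume that $\eta$ is rational. Then $J$ is polynomial in $\ell$. Consider the coercive sum of squares $\sum_{i=1}^Jp_1(z^{(i)})$ on disjoint blocks of variables, with $n=Jn_0$ and $\epsilon=\mu\sqrt J$. Its coefficients satisfy
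\[
\max_{\alpha\ne0}|c_\alpha|\,n^{1/2-\eta}\le2K\mu\sqrt{Jn_0}\,J^{-\eta}\le\epsilon .
\]
At an $\epsilon$-approximate critical point, some block satisfies $\|\nabla p_1(z^{(i)})\|\le\mu$. We apply $(i')$ to $z^\circ+z^{(i)}/\lambda$.
\end{proof}

Every approximate second-order point is an approximate critical point. Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} therefore give the following.

\begin{corollary}\label{cor:second}
Fix $d\ge4$. The following problems are equivalent under polynomial-time reductions, and they can be solved in polynomial time if and only if every problem in PLS can:
\begin{enumerate}[(i)]
\item finding an $\epsilon$-approximate critical point of a coercive sum of squares of quadratics;
\item finding an $\epsilon$-approximate second-order point of a polynomial of degree at most $d$ that is given with a valid lower bound.
\end{enumerate}
\end{corollary}

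\subsubsection*{Discussion around Theorem~\ref{thm:main}.}

By Corollary~\ref{cor:second}, the worst-case difficulty of polynomial least squares does not come from having to escape strict saddle points. An algorithm that is allowed to stop at any of them can still solve every local search problem. The statement covers all algorithms, including those that are not descent methods.

The theorem also separates unconstrained from constrained polynomial optimization. Approximate KKT points of a quartic over a box can be found in CLS \citep{fghs22}. Hence \LSQ{} does not reduce to that problem unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, an inclusion that fails relative to an oracle \citep{bm}. The same comparison explains why large distances appear in our proof. Suppose that we were given a rational $R$ such that $z_i\,\partial p/\partial z_i\ge0$ whenever $|z_i|=\|z\|_\infty=R$. Then approximate KKT points over $[-R,R]^n$ would be approximate critical points, and the problem would be in CLS. Coercivity alone does not provide such an $R$ of polynomial size.

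Finally, our reduction extracts no information from approximate critical points of norm $2^{2^\ell}$ or more. No polynomial-time algorithm can write these down in binary. We leave open the complexity of the problem when the output may be given in a compressed form, such as an arithmetic circuit.

\end{document}
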